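\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\e}{\mathrm{e}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A short proof of exponential convergence for Monte Carlo sampling with radial updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Ostmeyer states that a Monte Carlo algorithm which mixes on compact sets converges exponentially once it is combined with a radial update, provided that the effective potential has the form $c\,\e^{a|z|+o(|z|)}$ in the substituted radius $z$. We give a short, self-contained proof based on a Hardy inequality and the Cauchy--Schwarz inequality. It needs neither Harris' theorem nor a drift condition. The printed statement requires a correction, because the term $o(|z|)$ can hide wells that destroy exponential convergence. Our proof works under a condition that is necessary as well as sufficient, so it covers every potential and substitution for which the statement is true. It also yields a spectral gap in $L^2$. With a drift condition for the effective potential, a few more lines give convergence from every starting point.
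\end{abstract}

\section{Introduction}

A Markov chain with the correct stationary distribution can still converge arbitrarily slowly, because it may take too long to return from remote regions. Kennedy and Yu~\cite{KY} addressed this problem for the hybrid Monte Carlo (HMC) algorithm~\cite{HMC} by adding a Metropolis step in the radial direction. Ostmeyer~\cite{O} extended their construction to general algorithms and potentials. His main result, theorem~3 of Ref.~\cite{O}, reads as follows in the terminology recalled in section~\ref{sec:formal}.

Take an algorithm with stationary distribution $p\propto\e^{-V}$ that satisfies the compact Doeblin condition (CDC) and the weak geometric drift condition (WGDC) for $V$. Substitute $r=f(z)$ for the radius, so that the effective potential $W\equiv V_\text{eff}$ obeys
\begin{align}
W(z,\theta)=c(\theta)\,\e^{a(\theta)|z|+o(|z|)},\qquad a(\theta),c(\theta)>0.\label{eq:growth}
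\end{align}
Add a Metropolis update of $z$ with any non-trivial symmetric additive proposal. Then the combined algorithm is asserted to converge exponentially.

The proof in Ref.~\cite{O}, the only one known to us, establishes a strong drift condition for the radial update, passes it to the combined update, and invokes Harris' ergodic theorem~\cite{Harris,HM}. Two steps need more than the stated assumptions. Equation~(8) of that paper drops the term $o(|z|)$ from \emph{differences} of the exponent. Moreover, the strong drift condition is obtained for $W$, but is combined with a weak one for $V$. Neither point is harmless: by proposition~\ref{prop:examples}, the theorem is false as printed.

In this work we prove the theorem by a shorter route and in the full generality in which it holds. We replace~\eqref{eq:growth} by the condition that $W$ be \emph{trap-free}. This follows from~\eqref{eq:growth} whenever the term $o(|z|)$ can be dropped in the way just described. Theorem~\ref{th:main}(a) then gives exponential convergence from the CDC alone, in $L^2$ and from almost every starting point. Theorem~\ref{th:main}(b) gives the conclusion of Harris' theorem, for every starting point, in the setting where the argument of Ref.~\cite{O} is valid. Conversely, by theorem~\ref{th:converse}, the assertion fails for every $W$ that is not trap-free. No external convergence theorem is used.

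The ingredients have well-known precursors. Exponential convergence of the random walk Metropolis algorithm on the line was studied in Refs.~\cite{MT,MR}, and being trap-free is a relaxation of the log-concavity in the tails assumed in Ref.~\cite{MT}. Radial substitutions that enforce exponential convergence appear in Ref.~\cite{JG}. Discrete Hardy inequalities are a standard tool for spectral gaps~\cite{Miclo}. Splitting off a minorising measure and decomposing at the first regeneration are classical~\cite{Nummelin}, as is the passage from $L^2$ convergence to convergence from almost every point~\cite{RR97}. The closest argument is that of Taghvaei and Mehta~\cite{TM}, who adapt Ref.~\cite{BBCG} and add a tail estimate to an estimate on a small set. They use a Lyapunov function, and for a non-reversible kernel they need it for the adjoint too. Here the two estimates come from the two separate updates, and they add up without any common Lyapunov function.

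Section~\ref{sec:algorithm} recalls the algorithm and explains the idea of the proof. The proof itself is given in section~\ref{sec:main}, and section~\ref{sec:sharp} states why its assumptions are needed. Section~\ref{sec:conclusion} concludes.

\section{The algorithm}\label{sec:algorithm}

\subsection{Basic idea}

One cycle consists of a radial update $Q$ and a step of some base algorithm $P$, such as the HMC, see algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{One cycle $T=QP$, with the radial update of Ref.~\cite{O}.}\label{alg}
\KwIn{configuration $x=(z,\theta)$, symmetric step distribution $\rho$}
draw $\gamma$ from $\rho$\;
with probability $\min\left(1,\e^{W(z,\theta)-W(z+\gamma,\theta)}\right)$ set $x\gets(z+\gamma,\theta)$\;
draw the new configuration from $P(x,\cdot)$\;
\end{algorithm}

We follow the mean square of an observable through one cycle. Neither update can increase it, since both leave $p$ stationary. On a large ball, the base algorithm forgets its starting point with a fixed probability. Once this event is split off, $P$ removes a fixed fraction of the mean square \emph{inside} the ball. The radial update takes care of what lies \emph{outside}. The density grows geometrically towards the centre, so an observable concentrated far out must vary along rays, and averaging over radial steps reduces its mean square. Together the two losses make up a fixed fraction of the whole.

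\subsection{Applications and examples}

On $\R^d$ one has $W=V-(d-1)\ln f-\ln f'$. For a potential $V\sim c\,r^a$ and the substitution $r=\e^z$ this gives $W=V-dz\sim c\,\e^{az}$ as $z\to+\infty$. For the heavy-tailed example $V=\ln(1+r^{1.01})$ of Ref.~\cite{O}, with $d=1$ and $r=\e^{\sinh z}$, it gives $W\sim\e^{z}/200$ and $V/W\to101$. Both are covered by theorem~\ref{th:main}(a), and with normally distributed steps also by corollary~\ref{cor:normal}. In the first example $W$ grows only linearly as $z\to-\infty$. This violates~\eqref{eq:growth}, but plays no role in our proof.

\section{Formal derivation}\label{sec:formal}

The proof of the main theorem is contained in section~\ref{sec:main}. The statements in section~\ref{sec:sharp} are complements, and are proved in appendix~\ref{sec:proofs}.

\subsection{Radial update and exponential convergence}\label{sec:main}

As in Ref.~\cite{O}, $X$ is a complete Riemannian manifold with polar coordinates $(r,\theta)$, where $\theta$ ranges over a compact manifold $\Omega$. The potential $V:X\to[0,\infty)$ is continuous and has compact sublevel sets. Both properties are used in Ref.~\cite{O}, and without the second its CDC could be vacuous.

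The target is the probability measure $p\propto\e^{-V}\md x$. We write $\mean{g}=\int g\,\md p$ and $\|g\|^2=\mean{g^2}$. Kernels act on functions by $(Pg)(x)=\int P(x,\md y)\,g(y)$.

\begin{definition}[Effective potential and radial update~\cite{O}]
Let $f:\R\to(0,\infty)$ be a diffeomorphism, without loss of generality increasing, and let $J$ be the Jacobian of the substitution $r=f(z)$. The effective potential is the continuous function $W=V-\ln|\det J|$, so that
\[
p(\md x)\propto\e^{-W(z,\theta)}\,\md z\,\md\theta.
\]
For $x=(z,\theta)$ write $x+t=(z+t,\theta)$. Let $\rho\ne\delta_0$ be a symmetric probability measure on $\R$. The radial update $Q$ proposes $x+\gamma$ with $\gamma\sim\rho$ and accepts with probability $\min(1,\e^{W(x)-W(x+\gamma)})$.
\end{definition}

\begin{remark}
The centre $r=0$ has measure zero. We give it the values $z=-\infty$ and $W=+\infty$, and let $Q$ fix it. The balls $C_R=\{z\le R\}$ are compact. By the symmetry of $\rho$, the kernel $Q$ satisfies detailed balance and is thus a self-adjoint contraction on $L^2(p)$.
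\end{remark}

\begin{definition}[Doeblin and drift conditions~\cite{KY,O}]
A kernel $P$ satisfies the CDC if for every compact $C$ there are $\xi\in(0,1]$ and a probability measure $\nu$ with $P(x,\cdot)\ge\xi\nu$ for all $x\in C$. It satisfies the WGDC for a function $U$ if $PU\le U+K$ for some constant $K$.
\end{definition}

\begin{remark}
Ref.~\cite{O} states the CDC for the sublevel sets of $V$. Every compact set lies in one of these.
\end{remark}

\begin{definition}[Exponential convergence~\cite{RR04}]\label{def:conv}
A kernel $T$ converges exponentially if there are $\kappa<1$ and a function $M:X\to[0,\infty]$, finite almost everywhere, with
\begin{align}
d_n(x):=\sup_{F\subset X}|T^n(x,F)-p(F)|\le M(x)\,\kappa^n\qquad\text{for all }x,n.\label{eq:conv}
\end{align}
\end{definition}

\begin{definition}[Trap-free and regular potentials]\label{def:trapfree}
Let $\varphi(t)=\inf\{W(x+t)-W(x):z\ge0,\ \theta\in\Omega\}$. We call $W$ \emph{trap-free} if
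\begin{align}
A(t):=\sum_{j=0}^\infty\e^{-\varphi(jt)/2}<\infty\qquad\text{for every }t>0.
\end{align}
We call $W$ \emph{regular} if~\eqref{eq:growth} holds with continuous $a,c$, and
\begin{align}
W(x+t)/W(x)\to\e^{\pm a(\theta)t}\qquad\text{as }z\to\pm\infty\label{eq:regular}
\end{align}
for each $t\in\R$, all limits being uniform in $\theta$.
\end{definition}

\begin{remark}
Regularity is what the proof in Ref.~\cite{O} takes for granted. \emph{Every regular $W$ is trap-free.} Indeed, fix $t>0$. By~\eqref{eq:regular}, $W(x+t)-W(x)\ge1$ for $z$ beyond some $R$, and for $0\le z\le R$ this difference is bounded. Hence $\varphi(jt)\ge j-\text{const}$.

The function $\varphi$ is upper semicontinuous, so $A$ is measurable.
\end{remark}

\begin{lemma}[Hardy inequality]\label{lem:hardy}
If $W$ is trap-free, there are $R,\eta>0$ such that for all $h\in L^2(p)$
\begin{align}
\eta\|h\|^2\le\|\one_{C_R}h\|^2+\|h\|^2-\|Qh\|^2.\label{eq:hardy}
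\end{align}
\end{lemma}

\begin{proof}
Choose $R$ with $\rho((0,R/2])>0$. For $0<t\le R$ put $(E_th)(x)=\one_{z>R}\,h(x-t)$. The function $E_t^jh$ equals $h(x-jt)$ on a subset of $\{z\ge jt\}$ and vanishes elsewhere. Shifting the integration variable gives $\|E_t^jh\|\le\e^{-\varphi(jt)/2}\|h\|$. Thus $h=\sum_jE_t^j(h-E_th)$ and
\begin{align}
A(t)^{-2}\|h\|^2\le\|h-E_th\|^2=\|\one_{C_R}h\|^2+\int_{z>R}p(\md x)\,\big(h(x)-h(x-t)\big)^2.\label{eq:shift}
\end{align}

An inward step of length $\gamma$ within $\{z\ge0\}$ is accepted with probability at least $\min(1,\e^{\varphi(\gamma)})\ge A(\gamma)^{-2}$. Let $\mu$ be the convolution square of the measure $\one_{(0,R/2]}A^{-2}\rho$. It lives on $(0,R]$ and has mass in $(0,1]$. Two inward steps show that $Q^2(x,\cdot)\ge\int\mu(\md t)\,\delta_{x-t}$ for $z>R$. The $\mu$-integral of the last term in~\eqref{eq:shift} is therefore at most
\[
\iint p(\md x)\,Q^2(x,\md y)\,\big(h(x)-h(y)\big)^2=2\big(\|h\|^2-\|Qh\|^2\big),
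\]
where the equality uses detailed balance. Integrating~\eqref{eq:shift} against $\mu$ gives~\eqref{eq:hardy} with $\eta=\frac12\int A^{-2}\md\mu$.
\end{proof}

\begin{theorem}[Convergence with radial update]\label{th:main}
Let $P$ have the stationary distribution $p$ and satisfy the CDC. Let $Q$ be any radial update and $T=QP$.
\begin{enumerate}
\item[(a)] If $W$ is trap-free, in particular if it is regular, then $T$ converges exponentially, with $M\in L^2(p)$. Moreover, there is $\lambda<1$ with $\|T^ng-\mean{g}\|\le\lambda^n\|g-\mean{g}\|$ for all $g\in L^2(p)$.
\item[(b)] If $W$ is regular and $P$ satisfies the WGDC for $W$, there are $B<\infty$ and $\kappa<1$ with
\[
|T^ng(x)-\mean{g}|\le B\kappa^n\,(1+|W(x)|)
\]
for every $x\in\R\times\Omega$, every $n$ and every measurable $g$ with $|g|\le1+|W|$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Take $R,\eta$ from lemma~\ref{lem:hardy}, any compact $C\supset C_R$, and $\xi,\nu$ from the CDC. Stationarity gives $p\ge\xi p(C)\nu$, so $\xi|\nu(g)|\le\|g\|/p(C)$. Define the non-negative kernels
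\[
P_0(x,\cdot)=P(x,\cdot)-\xi\one_C(x)\,\nu,\qquad S=QP_0.
\]

Let $h=P_0g$. The measure $P_0(x,\cdot)$ has mass $1-\xi\one_C(x)$, so the Cauchy--Schwarz inequality gives $h^2\le(1-\xi\one_C)P(g^2)$. Hence $(1+\xi\one_C)h^2\le P(g^2)$, and taking means,
\[
\xi\|\one_Ch\|^2\le\|g\|^2-\|h\|^2.
\]
Together with~\eqref{eq:hardy} and $\xi\le1$ this yields $\xi\eta\|h\|^2\le\|g\|^2-\|Qh\|^2$. Since $Qh=Sg$ and $\|Qh\|\le\|h\|$,
\begin{align}
\|Sg\|\le\lambda\|g\|,\qquad\lambda=(1+\xi\eta)^{-1/2}<1.\label{eq:S}
\end{align}

Adding a constant to $g$ changes neither $\Var g$ nor $\Var Tg$, so we may arrange $\nu(g)=0$. Then $Tg=Sg$, and
\[
\Var Tg=\|Sg\|^2-\mean{g}^2\le\lambda^2\|g\|^2-\mean{g}^2\le\lambda^2\Var g.
\]
This proves the claim in $L^2$.

Now let $g$ be bounded with $\mean{g}=0$. At every point, $|(T-S)T^kg|\le\xi|\nu(T^kg)|\le\lambda^k\|g\|/p(C)$. The telescoping sum $T^n=S^n+\sum_{j<n}S^j(T-S)T^{n-1-j}$ therefore gives
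\begin{align}
|T^ng|\le S^n|g|+\frac{\|g\|}{p(C)}\sum_{j<n}\lambda^{n-1-j}S^j1.\label{eq:tele}
\end{align}
Choose $g=\one_F-p(F)$ and $\kappa\in(\lambda,1)$. Then~\eqref{eq:conv} holds with $M=p(C)^{-1}\sum_{j\ge0}\kappa^{-j-1}S^j1$, and $M\in L^2(p)$ by~\eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of (b)]
Add a constant to make $W\ge0$. With $\Delta=W(x+\gamma)-W(x)$ and $\Delta\e^{-\Delta}\le1$ we have
\[
QW(x)\le W(x)+1-\int\rho(\md\gamma)\max(-\Delta,0).
\]
By~\eqref{eq:regular} and Fatou's lemma, the integral divided by $W(x)$ has lower limit at least $\int_{\gamma>0}\rho(\md\gamma)(1-\e^{-\gamma\min a})>0$ along every sequence with $|z|\to\infty$. So for some $\alpha\in(0,1)$ and $K>0$, the function $U=W$ satisfies
\begin{align}
QU\le\alpha U+K,\qquad PU\le U+K.\label{eq:drift}
\end{align}
Also, $U\in L^2(p)$ and its sublevel sets are relatively compact.

In the proof of (a) take $C\supset\{U\le L\}$ with $L=8K/(1-\alpha)$. We use the weight $1+\beta U$ of Hairer and Mattingly~\cite{HM}, with $\beta=\xi/(4K)$. From $P_01\le1-\xi+\xi U/L$ and~\eqref{eq:drift} we get
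\[
S1\le1-\tfrac78\xi+\tfrac{1-\alpha}2\beta U,\qquad S(\beta U)\le\tfrac12\xi+\alpha\beta U.
\]
Thus $S(1+\beta U)\le\kappa_0(1+\beta U)$ with $\kappa_0=\max(1-\frac38\xi,\frac{1+\alpha}2)<1$. Apply~\eqref{eq:tele} to $g-\mean{g}$. This proves the claim for bounded $g$ and any $\kappa\in(\max(\lambda,\kappa_0),1)$. Dominated convergence removes the boundedness.
\end{proof}

\begin{remark}
The order and the number of updates do not matter. The kernel $P^{n_0}$ inherits the assumptions on $P$, and $Q^{n_r}$ inherits~\eqref{eq:hardy} and~\eqref{eq:drift}. For the opposite order use $(PQ)^n=PT^{n-1}Q$.

Part (a) also bounds the integrated autocorrelation time of every square-integrable observable by $\frac12+\frac{\lambda}{1-\lambda}$.
\end{remark}

\subsection{Scope of the assumptions}\label{sec:sharp}

In the standard applications $V$ and $W$ are asymptotically proportional. The WGDC for $V$ itself is then enough for convergence from every starting point.

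\begin{corollary}[Normal radial update]\label{cor:normal}
Let $P$ have the stationary distribution $p$ and satisfy the CDC and the WGDC for $V$. Let $\rho$ be normal. Suppose that $W$ is bounded below, and that as $z\to+\infty$ it is regular and $V/W$ tends uniformly to a continuous function $\ell(\theta)>0$. Then the bound in theorem~\ref{th:main}(b) holds for every $x\in X$, with $V$ in place of $W$.
\end{corollary}

The condition in theorem~\ref{th:main}(a) cannot be weakened. Steps $\gamma=\pm t$ are among the updates admitted in Ref.~\cite{O}, see the remark after its corollary~3.14.

\begin{theorem}[Necessity]\label{th:converse}
Suppose that $W$ is not trap-free. Then there are a kernel $P$ with stationary distribution $p$, satisfying the CDC and the WGDC for $V$, and a radial update with steps $\gamma=\pm t$, such that $QP$ does not converge exponentially.
\end{theorem}

Thus, for given $X$, $V$ and $f$, the conclusion of theorem~3 of Ref.~\cite{O} holds for all the admitted $P$ and $\rho$ \emph{if and only if} $W$ is trap-free. The next statement shows that~\eqref{eq:growth} does not imply this condition. It also shows that the WGDC for $V$ does not, in general, improve almost every starting point to every starting point.

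\begin{proposition}[Counterexamples]\label{prop:examples}
On $X=\R$ there are two examples with smooth $V$ that meet all the assumptions of theorem~3 of Ref.~\cite{O} and have the following properties.
\begin{enumerate}
\item[(i)] The steps are normally distributed, but $T$ does not converge exponentially.
\item[(ii)] $W=\cosh z$, but $d_n(x)\not\to0$ for some $x\in\R\times\Omega$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Exponential convergence with radial updates follows from two estimates of the same mean square: lemma~\ref{lem:hardy} for the radial update, and the Cauchy--Schwarz inequality for the base algorithm. They add up to the contraction~\eqref{eq:S}. Drift conditions are needed only to reach the remaining null set of starting points and to control the prefactor.

For the choice of a substitution, what matters is how $W$ increases over finite distances in $z$. A steady linear increase is enough, while exponential growth alone is not. Theorems~\ref{th:main} and~\ref{th:converse} identify the exact requirement, and the regular substitutions used in practice meet it.

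\appendix

\section{Proofs of the complementary statements}\label{sec:proofs}

\begin{proof}[Proof: Normal radial update, corollary~\ref{cor:normal}]
Being trap-free depends only on the end $z\to+\infty$, so theorem~\ref{th:main}(a) applies. Make $W\ge0$ by adding a constant. The first paragraph of the proof of (b) gives $QW\le\alpha_0W$ for large $z$, with $\alpha_0<1$. Choose $\epsilon>0$ with $\alpha:=(1+\epsilon)^2\alpha_0<1$.

Since $V$ is bounded on balls, $V\le(1+\epsilon)\ell W+K_\epsilon$ on $\R\times\Omega$. Also $\ell W\le(1+\epsilon)V$ for large $z$. As $Q$ does not change $\theta$, it follows that $QV\le\alpha V+K_\epsilon$ for $z$ beyond some $R$.

On $C_R$ we use $QV(x)\le V(x)+\int\rho(\md\gamma)V(x+\gamma)$. This is bounded, because $V\le B_0(1+\e^{B_0z})$ for some $B_0>0$ and $\rho$ is normal. Hence $U=V$ satisfies~\eqref{eq:drift}. It has compact sublevel sets, and it lies in $L^2(p)$ because $V=\mathcal{O}(W)$ as $z\to+\infty$. The second paragraph of the proof of (b) now applies unchanged.
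\end{proof}

The remaining proofs use the base algorithm
\begin{align}
P_*(x,\cdot)=\big(1-\e^{-V(x)}\big)\,\delta_x+\e^{-V(x)}\,\nu,\qquad\nu\propto\e^{-V}p.\label{eq:lazy}
\end{align}
It leaves $p$ stationary and satisfies the CDC. It also satisfies the WGDC, since $P_*V\le V+\nu(V)$ and $\nu(V)<\infty$.

\begin{proof}[Proof: Necessity, theorem~\ref{th:converse}]
Let $A(t)=\infty$, take steps $\pm t$, and suppose that $T=QP_*$ satisfies~\eqref{eq:conv}. Choose $\kappa_1\in(\kappa,1)$ and $R\ge0$ with $1-\e^{-V}\ge\kappa/\kappa_1$ for $z\ge R$. For almost every $x$ with $z\ge R$, all the values $M(x+jt)$, $j\ge0$, are finite and the weights $w_j=\e^{-W(x+jt)}$ are summable. Fix such an $x$.

Let $Q_N$ be the matrix obtained by restricting $Q$ to $F=\{x+t,\dots,x+Nt\}$. Since $p(F)=0$, for $y\in F$ we have
\[
(\kappa/\kappa_1)^n\,(Q_N^n1)(y)\le T^n(y,F)\le M(y)\,\kappa^n.
\]
So $Q_N$ has spectral radius at most $\kappa_1$. It is self-adjoint with respect to the weights $w_j$, and the Rayleigh quotient of the constant vector gives
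\[
\sum_{j=1}^Nw_j-\tfrac12(w_0+w_{N+1})\le\kappa_1\sum_{j=1}^Nw_j.
\]
Put $\Sigma_i=\sum_{j\ge i}w_j$ and $D=1/(2-2\kappa_1)$. Letting $N\to\infty$ gives $\Sigma_1\le Dw_0$. The same argument at $x+it$ gives $\Sigma_{i+1}\le Dw_i=D(\Sigma_i-\Sigma_{i+1})$. With $q=D/(1+D)$ we obtain $w_j\le\Sigma_j\le q^j\Sigma_0\le(1+D)q^jw_0$, that is,
\[
W(x+jt)-W(x)\ge j\ln(1/q)-\ln(1+D).
\]
By continuity this holds for all $x$ with $z\ge R$. Starting from $0\le z<R$ adds at most $\lceil R/t\rceil$ steps within a compact subset of $\R\times\Omega$, which changes only the constant. Hence $A(t)<\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof: Counterexamples, proposition~\ref{prop:examples}]
Here $\Omega=\{\pm1\}$ and $W=V-\ln f'$.

(i) We use the obstruction of rejection probabilities close to one, from Ref.~\cite{RT}. Let $f(z)=\exp(z-\e^{-z})$. Let $V\ge0$ be smooth and even, with
\[
V(f(z))=\exp(z+u\sin^2u),\qquad u=z^{3/4},\qquad\text{for }z\ge1.
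\]
Then $W=V+\e^{-z}-\ln(1+\e^z)=\e^{|z|+o(|z|)}$, as required by~\eqref{eq:growth}.

At $z_m=(m\pi)^{4/3}$ the term $u\sin^2u$ vanishes. At $z_m+\gamma$, for fixed $\gamma\ne0$, it is asymptotic to $\frac9{16}\gamma^2z_m^{1/4}\to\infty$. So $W(z_m+\gamma)-W(z_m)\to\infty$. By dominated convergence, a normal radial step from $z_m$ is rejected with probability tending to one.

Take $P=P_*$, and let $H(x)$ be the rejection probability at $x$ multiplied by $1-\e^{-V(x)}$. Then $H$ is continuous on $\R\setminus\{0\}$ and has supremum one. As $p$ has no atoms, $d_n(x)\ge T^n(x,\{x\})\ge H(x)^n$. For any $\kappa<1$, the bound~\eqref{eq:conv} therefore forces $M=\infty$ on the non-empty open set $\{H>\kappa\}$.

(ii) Choose a smooth $v\ge0$ with $v(z)=0$ for $z\le0$ and $v(z)\ge z$ for $z\ge1$. Require also that $v(m)=m$, and $v\ge\cosh$ on $[m+\frac13,m+\frac23]$, for all integers $m\ge1$. Then
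\[
f(z)=\int_{-\infty}^z\e^{v(s)-\cosh s}\,\md s
\]
is a diffeomorphism onto $(0,\infty)$. Setting $V(\pm f(z))=v(z)$ and $V(0)=0$ gives a smooth potential with compact sublevel sets, and $W=\cosh z$.

Define $P$ by~\eqref{eq:lazy}, except that at the points $x=f(m)$, $m\ge1$, the measure $\delta_x$ is replaced by $\delta_{f(m+2)}$. This change on a null set preserves stationarity. The CDC still holds, and $PV\le V+2+\nu(V)$.

Use steps $\gamma=\pm1$ and start at $x=f(2)$. Until the first draw from $\nu$, each cycle increases the integer $z$ by at least one, and in the $j$th cycle such a draw has probability at most $\e^{-j}$. The chain thus stays in the null set $\{f(m):m\ge1\}$ forever with probability at least $\prod_{j\ge1}(1-\e^{-j})>0$. This product is a lower bound on $d_n(f(2))$ for all $n$.
\end{proof}

\end{document}
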